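# THE NUMBER OF ACTIVE CUTS IN BUNDLE APPROXIMATIONS OF THE MOREAU–YOSIDA REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle of cuts for a convex function approximates the value and the gradient of its Moreau–Yosida regularization. We ask what it says about the Hessian. Fix the bundle and draw the center of the quadratic subproblem from a density. As the bundle becomes accurate, the number of positive multipliers in a basic solution, less one, converges in law to a sum of Bernoulli variables, however the cuts were chosen. Given the center, these variables are independent, and their means are the eigenvalues of the scaled Hessian $A$. We also determine all statistics of the active subspace whose limits do not depend on the cuts. Suppose next that $A$ exists at a minimizer and that the bundles pass the accuracy test of Mifflin, Sun, and Qi, with tolerance $\delta\le 1/8$, on spherical shells shrinking to that point. For an isotropic center with a fixed smooth radial profile, the limiting total variation error is at most $C(\delta\operatorname{tr}A^2)^{1/2}$, where $C$ does not depend on the dimension, the function, or the bundles. This bound is sharp up to $C$. A nonasymptotic bound is given for every convex function. The error bounds apply to the inner bundle algorithm when it keeps its cuts along an equidistributed sequence of centers away from the minimizers. They can fail when it is restarted at each center.

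**Key words.** Moreau–Yosida regularization, bundle method, active cuts, space decomposition, Poisson binomial distribution

**AMS subject classifications.** 90C25, 65K05, 52A41, 60D05

## 1. Introduction.

Let $f:\Re^n\to\Re$ be convex but not necessarily differentiable, and let $M$ be a symmetric positive definite matrix. The problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

has the same solutions as the problem of minimizing the Moreau–Yosida regularization

$$F_M(x)=\min_{u\in\Re^n}\Big\{f(u)+\tfrac12 (u-x)^TM(u-x)\Big\}. \tag{1.2}$$

The gradient $G_M=\nabla F_M$ is Lipschitz continuous, so the scaled Hessian

$$A(x)=M^{-1/2}\,\nabla G_M(x)\,M^{-1/2} \tag{1.3}$$

exists for almost every $x$. Wherever it exists, it is symmetric with eigenvalues in $[0,1]$. Its relation to the second-order behavior of $f$ is studied in [15].

Mifflin, Sun, and Qi [20] replace $f$ in (1.2) by the maximum of a bundle of cuts. The resulting quadratic subproblem yields a lower bound for $F_M(x)$, an upper bound, and an approximate gradient. These are accepted when the gap between the bounds is small relative to the squared length of the step. Second-order information is then collected separately, by BFGS updates.

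Here we ask what an accurate bundle itself says about the Hessian. At first sight it says little. The scaled Hessian of the lower bound is an orthogonal projector $P(x)$, so its eigenvalues are $0$ and $1$ however small the gap may be. Its rank $R(x)$ is one less than the number of positive multipliers in a basic solution of the subproblem, and this number depends on the details of how the cuts were generated.

We show that its limiting distribution does not. If the center $X$ has a density and the bundle does not depend on $X$, then, as the gap tends to zero,

$$E\,z^{R(X)}\to E\det\big(I+(z-1)A(X)\big). \tag{1.4}$$

Thus each eigenvalue $\lambda$ of $A(X)$ contributes one active cut with probability $\lambda$, independently of the others. The mean of every minor of $P$ has a universal limit of the same kind, and we prove that only linear combinations of minors have this property.

The main result says how small the tolerance $\delta$ in the test of [20] must be for this law to hold. Suppose that $A$ exists at a minimizer, that the test holds with $\delta\le1/8$ on shells shrinking to that point, and that $X$ has the isotropic distribution on the shell defined in section 4. Then the limiting total variation error is at most $C(\delta\operatorname{tr}A^2)^{1/2}$, with $C$ independent of $n$ and $f$. Examples attain this order. The function $f$ may be nondifferentiable at the minimizer, and $A$ may be singular. The proof uses both bounds of [20]: together they control the gradient error in the metric dual to $A(I-A)$, and the trace of this matrix is the variance of the Bernoulli sum.

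Active subgradients are used for space decomposition in [18, 19], and conditions under which they identify the nonsmooth structure of $f$ are given in [6]. The effect of retained cuts on iteration counts is studied in [16]. We know of no earlier description of the distribution of the number of active cuts.

Our starting point is the classical weak continuity of Hessian minors [2, 5, 21], from which (1.4) follows quickly. Related identities for Voronoi and Delaunay cells, which correspond to quadratic $f$, appear in [4]. The closest quantitative results known to us are the stability estimates for curvature measures in [3, 12], whose constants depend on the dimension. For the projection of a Gaussian vector onto a fixed polyhedral cone, the dimension of the face has a known mean [17], concentrates [1], and satisfies a central limit theorem [10]. Bernoulli sums of the form (1.4) are familiar from determinantal processes and random subspaces [11, 13]. Apart from the application to bundles, what is new here is the converse in Theorem 3.3 and the total variation estimates of sections 4 and 5.

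Section 2 describes the active subspace and the bundles produced by the subalgorithm of [20]. Section 3 proves the limit law and its converse. Section 4 gives an error bound valid for every convex function, and section 5 gives the sharp bound at a solution. Section 6 states the limitations of the results.

## 2. The active subspace.

The substitution $x\mapsto M^{1/2}x$ turns $M$ into the identity and (1.3) into the ordinary Hessian. It changes neither the multipliers of the subproblem nor the acceptance test. We therefore take $M=I$ and write $F$ and $G$ for $F_M$ and $G_M$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm.

A *cut* is an affine function $\ell\le f$. It is *tangent* at $u$ if $\ell(u)=f(u)$. A *bundle* is a finite nonempty family of cuts $\ell_i$, with gradients $g^i$. Our estimates allow arbitrary cuts, including aggregated ones, while our examples use only tangent cuts. Put $\check f=\max_i\ell_i$. The subproblem with *center* $x$ is

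$$\check F(x)=\min_{u}\Big\{\check f(u)+\tfrac12\|u-x\|^2\Big\}. \tag{2.1}$$

Let $a(x)$ be its solution. Following [20], define

$$\tilde G(x)=x-a(x)=\nabla\check F(x),\qquad \hat F(x)=f(a(x))+\tfrac12\|\tilde G(x)\|^2,$$

$$\varepsilon(x)=\hat F(x)-\check F(x)=f(a(x))-\check f(a(x)).$$

Both $G$ and $\tilde G$ are Lipschitz continuous with modulus $1$. Given positive numbers $\delta$ and $N$, the subalgorithm of [20] stops when

$$\varepsilon(x)\le\delta\min\{\|\tilde G(x)\|^2,N\}. \tag{2.2}$$

Otherwise it adds a cut tangent at $a(x)$ and solves (2.1) again.

In the next lemma, (2.3) is the inexact oracle property of [7], and (2.4) is from [20, Lemma 2.3].

LEMMA 2.1. *For all $x$ and $z$,*

$$\check F(x)+\tilde G(x)^Tz\le F(x+z)\le\hat F(x)+\tilde G(x)^Tz+\tfrac12\|z\|^2, \tag{2.3}$$

$$\|\tilde G(x)-G(x)\|\le\sqrt{2\varepsilon(x)}. \tag{2.4}$$

*If* (2.2) *holds with $\delta\le1/8$, then*

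$$\varepsilon(x)\le4\delta\|G(x)\|^2. \tag{2.5}$$

*Proof.* The left inequality in (2.3) holds because $\check F$ is convex and $\check F\le F$. The right side equals $f(a(x))+\frac12\|a(x)-x-z\|^2$, which is at least $F(x+z)$. Combining the right inequality with $F(x+z)\ge F(x)+G(x)^Tz$ at $z=G(x)-\tilde G(x)$ gives (2.4). Under (2.2) with $\delta\le1/8$, (2.4) yields $\|\tilde G-G\|\le\frac12\|\tilde G\|$. Hence $\|\tilde G\|\le2\|G\|$, and (2.5) follows. ∎

Let $J(x)=\{i:\ell_i(a(x))=\check f(a(x))\}$. The *active subspace* at $x$ is

$$\mathcal V(x)=\operatorname{span}\{g^i-g^k: i,k\in J(x)\}.$$

Let $P(x)$ be the orthogonal projector onto it and $R(x)$ its dimension. The multiplier vectors of (2.1) are the probability vectors $\mu$ on $J(x)$ with $\sum\mu_ig^i=\tilde G(x)$. Such a vector is *basic* if the $g^i$ with $\mu_i>0$ are affinely independent.

LEMMA 2.2. *Outside a finite union of hyperplanes, $\mathcal V(x)$ is locally constant, $\nabla^2\check F(x)=P(x)$, and every basic multiplier vector has exactly $R(x)+1$ positive entries.*

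*Proof.* For an index set $J$, let $E_J$ be the set of points at which precisely the cuts in $J$ attain the maximum. Let $C_J=\operatorname{conv}\{g^i:i\in J\}$, and let $\mathcal V_J$ be the subspace parallel to the affine hull of $C_J$. If $E_J$ is nonempty, it is a relatively open polyhedral subset of a translate of $\mathcal V_J^\perp$.

By the optimality condition $x-a(x)\in\partial\check f(a(x))$, we have $J(x)=J$ if and only if $x\in E_J+C_J$. This sum is an orthogonal product, and its boundary lies in finitely many hyperplanes. For $x$ and $x'$ in it, $\tilde G(x)-\tilde G(x')$ is the projection of $x-x'$ onto $\mathcal V_J$. This proves the first two claims.

A basic multiplier vector has at most $R(x)+1$ positive entries. If it has fewer, then $\tilde G(x)$ lies in one of finitely many affine sets of dimension less than $R(x)$. This again confines $x$ to finitely many hyperplanes. ∎

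We shall study $\mathcal V(X)$ for a fixed bundle and a random center $X$. The next lemma shows that this describes the long-run output of the subalgorithm when cuts are retained.

LEMMA 2.3. *Let $X$ have a density, and suppose that the support $\Omega$ of its law is compact and contains no minimizer of $f$. Let $x^1,x^2,\ldots\in\Omega$ have empirical distributions converging weakly to that law. Starting from any bundle, run the subalgorithm at $x^1,x^2,\ldots$ in turn, with fixed $\delta$ and $N$. Keep all cuts, and add one only when* (2.2) *fails. Then only finitely many cuts are ever added, and the final bundle satisfies* (2.2) *throughout $\Omega$. The frequency with which any given subspace is active at acceptance converges to its probability under $\mathcal V(X)$ for the final bundle.*

*Proof.* Let $\gamma=\min_\Omega\|G\|>0$. By (2.4), at a center in $\Omega$ either $\varepsilon>\gamma^2/8$ or $\|\tilde G\|\ge\gamma/2$. So there is an $\varepsilon_0>0$ such that $\varepsilon>\varepsilon_0$ whenever the test fails.

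If $\ell$ is one of the initial cuts, every trial point $a$ with center $x$ satisfies $\ell(a)+\frac12\|a-x\|^2\le f(x)$. Hence all trial points lie in a ball, on which the subgradients of $f$ have norm at most some $K$. If a cut with gradient $g'$ is added at $a'$, and a later cut is added at $a$, then

$$\varepsilon_0<f(a)-f(a')-(g')^T(a-a')\le2K\|a-a'\|.$$

Only finitely many such points fit in the ball.

After the last addition the test holds at all remaining centers. These are dense in $\Omega$, so by continuity it holds on $\Omega$. By Lemma 2.2, the sets on which $\mathcal V$ takes a given value have boundaries of measure zero. Weak convergence now gives the last claim. ∎

*Remark* 2.1. The results below can fail for a bundle built afresh at each center. Let $n=1$ and $f(u)=\lambda u^2/2$, with $0<\lambda<1/2$, and start with the cut at $u^1=x\ne0$. Define $u^{j+1}=x-\lambda u^j$ and $p=x/(1+\lambda)$, so that $u^{j+1}-p=-\lambda(u^j-p)$. Since $\lambda(1+\lambda)<1-\lambda^2$, the point $u^{j+1}$ is strictly closer to $u^j$ than to any earlier point. The cut at $u^j$ is therefore the only maximal one at $u^{j+1}$. By induction the $u^j$ are the trial points, and $R=0$ at every step, although $A=\lambda/(1+\lambda)>0$.

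## 3. The limit law.

Let $\mathcal M$ be the linear span of all minors of an $n\times n$ matrix, including the empty minor $1$. For $\Psi\in\mathcal M$, let $W(B)$ be the matrix with entries $\partial\Psi(B)/\partial B_{ik}$. We write $\langle B,B'\rangle=\operatorname{tr}(B^TB')$. The following identity is the usual route to weak continuity of minors; compare [2, 21].

LEMMA 3.1. *Let $F_0$ and $F_1$ have Lipschitz gradients. Put $h=F_1-F_0$ and $A_t=(1-t)\nabla^2F_0+t\nabla^2F_1$. For $\Psi\in\mathcal M$ and smooth, compactly supported $\rho$,*

$$\int\rho\,[\Psi(A_1)-\Psi(A_0)]\,dx=-\int_0^1\!\!\int\nabla h^TW(A_t)\nabla\rho\,dx\,dt=\int_0^1\!\!\int h\,\langle W(A_t),\nabla^2\rho\rangle\,dx\,dt. \tag{3.1}$$

*Proof.* Suppose first that $F_0$ and $F_1$ are smooth. The rows of the cofactor matrix of a Jacobian have zero divergence [8, section 8.1]. Applying this to each minor, with the other variables held fixed, gives $\sum_k\partial_kW_{ik}(A_t)=0$. Since $A_t$ is symmetric and $B\mapsto\Psi(B^T)$ also belongs to $\mathcal M$, we have $\sum_i\partial_iW_{ik}(A_t)=0$ as well. Now

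$$\frac{d}{dt}\Psi(A_t)=\sum_{i,k}W_{ik}(A_t)\,\partial_i\partial_kh.$$

Integrating by parts, first in $x_k$ and then in $x_i$, gives (3.1). In general, mollify $F_0$ and $F_1$. Values and gradients converge locally uniformly, and Hessians converge boundedly almost everywhere, so (3.1) passes to the limit. ∎

For a symmetric matrix $B$ with $0\preceq B\preceq I$, let $S(B)$ denote a sum of independent Bernoulli variables whose means are the eigenvalues of $B$. Thus $Ez^{S(B)}=\det(I+(z-1)B)$. If $B$ is random, this defines the conditional law of $S(B)$ given $B$. Note that $S(P(x))=R(x)$.

THEOREM 3.2. *Let $X$ have a density. Consider a sequence of bundles, not depending on $X$, such that $\varepsilon_j(X)\to0$ in probability. Then*

$$E\,\Psi(P_j(X))\to E\,\Psi(A(X))\qquad\text{for all }\Psi\in\mathcal M. \tag{3.2}$$

*In particular, $EP_j(X)\to EA(X)$, and $R_j(X)$ converges in law to $S(A(X))$. On the other hand,*

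$$E\operatorname{tr}\big[(P_j(X)-A(X))^2\big]\to E\operatorname{tr}\big[A(X)-A(X)^2\big]. \tag{3.3}$$

*Proof.* Let $\rho$ be the density. It suffices to prove the claims along a further subsequence of any given subsequence. So we may assume that $\varepsilon_j\to0$ almost everywhere on $\{\rho>0\}$. At such points $\check F_j\to F$ and $\tilde G_j\to G$ by Lemma 2.1. The $\tilde G_j$ have a common Lipschitz modulus, so we may also assume that $\check F_j$ and $\tilde G_j$ converge locally uniformly to a function $F_\infty$ and its Lipschitz gradient.

Lemma 3.1 gives

$$\int\phi\,\Psi(P_j)\,dx\to\int\phi\,\Psi(\nabla^2F_\infty)\,dx \tag{3.4}$$

for smooth, compactly supported $\phi$. Since the functions $\Psi(P_j)$ are uniformly bounded, (3.4) holds for every integrable $\phi$. Two Lipschitz maps have equal derivatives almost everywhere on the set where they agree [9, section 3.1]. Therefore $\nabla^2F_\infty=A$ almost everywhere on $\{\rho>0\}$, and (3.2) follows by taking $\phi=\rho$.

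The entries of $B$ and the functions $\det(I+(z-1)B)$ belong to $\mathcal M$, which gives the two special cases. Finally, $\operatorname{tr}[(P_j-A)^2]=\langle I-2A,P_j\rangle+\operatorname{tr}A^2$. Applying (3.4) with the entries of $\rho(I-2A)$ as $\phi$ proves (3.3). ∎

By (3.3), the projectors $P_j(X)$ converge to $A(X)$ in probability only if $A(X)$ is itself almost surely a projector. The law of the subspace $\mathcal V_j(X)$ also depends on the cuts. The next theorem says that (3.2) contains everything that does not.

THEOREM 3.3. *Let $X$ have a density, and let $\Phi$ be a real function on the set of subspaces of $\Re^n$. The following are equivalent.*

(i) *For each positive definite quadratic form $f$, the means $E\,\Phi(\mathcal V_j(X))$ have the same limit for all sequences of bundles of tangent cuts with $\varepsilon_j(X)\to0$ in probability.*

(ii) *There is a $\Psi\in\mathcal M$ such that $\Phi(\mathcal V)=\Psi(P)$ whenever $P$ is the orthogonal projector onto $\mathcal V$.*

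*Proof.* Theorem 3.2 shows that (ii) implies (i). Assume (i).

Let $B$ be nonsingular, with columns $b_1,\ldots,b_n$. Put $L=BB^T$ and $f(u)=\frac12u^TLu$. Consider first all cuts tangent at points with $B^Tu\in\tau\mathbb Z^n$, where $\tau>0$. Their maximum is $\sum_i\phi(b_i^Tu)$, where

$$\phi(y)=\max_{k\in\mathbb Z}\Big(\tau ky-\tfrac12\tau^2k^2\Big).$$

With $y=B^Ta(x)$, the optimality condition for (2.1) reads

$$B^Tx=y+B^TBw,\qquad w_i\in\partial\phi(y_i).$$

The graph of $\partial\phi$ is a periodic staircase. Each period consists of a horizontal and a vertical segment, both of length $\tau$. The active subspace is $\operatorname{span}\{b_i:i\in J\}$, where $J$ is the set of coordinates lying on vertical segments. Each period cell in the variable $B^Tx$ consists of one parallelepiped for each $J$. Its volume is $\tau^n\Gamma(b_J)$, where $\Gamma(b_J)=\det(B^TB)_{JJ}$ is the Gram determinant. These determinants sum to $\det(I+B^TB)=\det(I+L)$.

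Now take $\tau=1/j$ and restrict each index to $|k|\le j^2$. For large $j$ this truncation has no effect on a given bounded set of centers, and there $\varepsilon_j\le n\tau^2/8$. At every center the active subspace is still one of the $2^n$ subspaces above. By periodicity, the probability of $J$ tends to $\Gamma(b_J)/\det(I+L)$.

Let $\Lambda(L)$ be $\det(I+L)$ times the limit in (i). Replacing $b_i$ by $\sqrt{t_i}\,b_i$, we obtain

$$\Lambda\Big(\sum_it_ib_ib_i^T\Big)=\sum_J\Big(\prod_{i\in J}t_i\Big)\Gamma(b_J)\,\Phi(\operatorname{span}b_J) \tag{3.5}$$

for every basis $b_1,\ldots,b_n$ and all $t_i>0$.

Given $L\succ0$ and $b\ne0$, there is a factorization $L=BB^T$ with $b_1$ parallel to $b$. So (3.5) shows that $\Lambda$ is affine along every direction $bb^T$ within the positive definite cone. Choose a basis of the symmetric matrices consisting of matrices $bb^T$. In these coordinates $\Lambda$ is affine in each variable separately. It is therefore a polynomial on each small box, and hence a single polynomial on the connected cone. Extend this polynomial to all symmetric matrices. Then (3.5) holds for all real $t_i$, and differentiation at $t=0$ gives

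$$\Gamma(b_1,\ldots,b_k)\,\Phi(\operatorname{span}\{b_1,\ldots,b_k\})=\Lambda^{(k)}(0)[b_1b_1^T,\ldots,b_kb_k^T] \tag{3.6}$$

for linearly independent $b_1,\ldots,b_k$.

The right side of (3.6) is a homogeneous polynomial of degree $2k$ in the $n\times k$ matrix $Y=(b_1,\ldots,b_k)$. The left side shows that it is unchanged when $Y$ is multiplied on the right by a matrix of determinant $1$. By the first fundamental theorem of invariant theory [22, Chapter II], every polynomial with this invariance is a polynomial in the $k\times k$ minors $\det Y_K$, where $K$ is a set of rows. By degree, it is a quadratic form in them. If $Y$ has orthonormal columns, then $\Gamma=1$, $P=YY^T$, and $\det Y_K\det Y_{K'}=\det P_{KK'}$. Thus, on subspaces of dimension $k$, $\Phi$ agrees with a linear combination of the $k\times k$ minors of $P$.

These minors vanish on subspaces of smaller dimension, and subtracting them from $\Phi$ preserves (i). Doing so successively for $k=0,1,\ldots,n$ proves (ii). ∎

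## 4. An error bound for general convex functions.

For integer-valued random variables, let

$$d_{TV}(R,S)=\sup_{\psi:\mathbb Z\to[0,1]}|E\psi(R)-E\psi(S)|.$$

Write $\Delta\psi(k)=\psi(k+1)-\psi(k)$. Estimating the minors in (3.1) one at a time would give constants exponential in $n$. We avoid this by interpreting $W$ probabilistically. The bounds on Bernoulli sums used in the next proof are standard.

LEMMA 4.1. *For $\psi:\mathbb Z\to[0,1]$ there is a $\Psi\in\mathcal M$ such that $\Psi(B)=E\psi(S(B))$ for every symmetric $B$ with $0\preceq B\preceq I$. For such $B$, the matrix $W(B)$ is symmetric and commutes with $B$. Moreover,*

$$-2B\preceq W(B)-w_0I\preceq2B\quad\text{for some }w_0\in[-1,1], \tag{4.1}$$

$$\|W(B)\|^2\le\frac{2}{1+\operatorname{tr}(B-B^2)}. \tag{4.2}$$

*Proof.* Let $e_k(B)$ be the sum of the principal $k\times k$ minors. Since $E\binom{S(B)}k=e_k(B)$, Newton's interpolation formula shows that we may take $\Psi=\sum_{k=0}^n\Delta^k\psi(0)\,e_k$.

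This function is invariant under orthogonal conjugation, so we may assume that $B=\operatorname{diag}(\lambda_i)$. Then $W(B)$ is diagonal, with entries $w_i=E\Delta\psi(S_i)$, where $S_i$ is the Bernoulli sum with its $i$th term omitted. Put $w_0=E\Delta\psi(S(B))$. Conditioning on the $i$th term gives $w_0-w_i=\lambda_iE\Delta^2\psi(S_i)$. Since $|\Delta\psi|\le1$ and $|\Delta^2\psi|\le2$, (4.1) follows.

Let $p_k=\Pr(S_i=k)$, and let $v_i$ be the variance of $S_i$. The sequence $p_k$ is unimodal, by Newton's inequalities. Hence

$$|w_i|=\Big|\sum_k\psi(k)(p_{k-1}-p_k)\Big|\le\max_kp_k.$$

The characteristic function of $S_i$ has modulus at most $e^{-v_i(1-\cos\phi)}\le e^{-2v_i\phi^2/\pi^2}$ for $|\phi|\le\pi$. Fourier inversion gives $v_i\max_kp_k^2\le\pi/8$. Since $\operatorname{tr}(B-B^2)\le v_i+1/4$, we obtain

$$w_i^2\big(1+\operatorname{tr}(B-B^2)\big)\le\tfrac54+\tfrac\pi8<2.$$

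This is (4.2). ∎

We now specify the distribution of the center. Fix a smooth probability density $\chi$ on $\Re$ that is positive exactly on $(1/2,1)$. Throughout the rest of the paper, $C$ denotes a constant that depends only on $\chi$ and may change from line to line. A *random center on the shell*

$$\Omega(x_0,r)=\{x: r/2\le\|x-x_0\|\le r\}$$

is $X=x_0+rT\Theta$, where $T$ has density $\chi$ and $\Theta$ is independent of $T$ and uniform on the unit sphere. Put $\sigma^2=r^2/n$. Each coordinate of $X$ has variance between $\sigma^2/4$ and $\sigma^2$.

Replacing $f$ by $r^{-2}f(x_0+r\,\cdot)$, and the cuts likewise, reduces matters to the shell $\Omega(0,1)$. This divides $\varepsilon$ by $r^2$ and preserves $A$ and $P$. On that shell write $x=s\theta$ with $s=\|x\|$. Let $d\theta$ be the uniform probability measure on the sphere, and put $d\nu=ds\,d\theta$ for $1/2\le s\le1$. The density $\rho$ of $X$ is proportional to $s^{1-n}\chi(s)$. With

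$$\chi_1=\chi'-(n-1)\chi/s,\qquad\chi_2=\chi_1'-(n-1)\chi_1/s,$$

differentiation gives

$$\nabla\rho\,dx=\chi_1\theta\,d\nu,\qquad\nabla^2\rho\,dx=\Big[\chi_2\theta\theta^T+\frac{\chi_1}{s}(I-\theta\theta^T)\Big]d\nu,\qquad\operatorname{tr}\nabla^2\rho\,dx=\chi_1'\,d\nu. \tag{4.3}$$

Here $|\chi_1|+|\chi_1'|\le Cn$ and $|\chi_2|\le Cn^2$. Note that the terms of order $n^2$ cancel in the trace.

THEOREM 4.2. *Let $f:\Re^n\to\Re$ be any convex function, and let $X$ be a random center on $\Omega(x_0,r)$. Let $\kappa$ be the average of $\operatorname{tr}A$ over the ball of radius $2r$ about $x_0$. If a bundle satisfies $\varepsilon\le\bar\varepsilon$ on $\Omega(x_0,r)$, then*

$$d_{TV}\big(R(X),S(A(X))\big)\le C(1+\kappa)\,\frac{\bar\varepsilon}{\sigma^2}. \tag{4.4}$$

*Proof.* We may assume that $x_0=0$ and $r=1$, so that $\sigma^{-2}=n$. Take $\psi$ and $\Psi$ as in Lemma 4.1. Use the last expression in (3.1), with $F_0=F$ and $F_1=\check F$, and split $W$ as $w_0I+(W-w_0I)$. By (4.1) and (4.3),

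$$|E\psi(R(X))-E\psi(S(A(X)))|\le Cn\bar\varepsilon\int\big[1+\operatorname{tr}(A+P)+n\,\theta^T(A+P)\theta\big]\,d\nu. \tag{4.5}$$

For a convex function $H$ with Lipschitz gradient, let $m_H(s)=\int H(s\theta)\,d\theta$. This function is even and convex, so $m_H'$ is nonnegative and nondecreasing for $s\ge0$. Consequently

$$\int\theta^T\nabla^2H\,\theta\,d\nu=m_H'(1)-m_H'(1/2)\le m_H'(1),$$

$$\int\operatorname{tr}\nabla^2H\,d\nu=\int_{1/2}^1\Big(m_H''+\frac{n-1}{s}m_H'\Big)ds\le n\,m_H'(1).$$

The divergence theorem gives $m_F'(2)=2\kappa/n$, so $m_F'(1)\le2\kappa/n$. Since $\check F\le F$ everywhere and $\check F\ge F-\bar\varepsilon$ on the unit sphere,

$$m_{\check F}'(1)\le m_{\check F}(2)-m_{\check F}(1)\le m_F(2)-m_F(1)+\bar\varepsilon\le2\kappa/n+\bar\varepsilon.$$

Thus the right side of (4.5) is at most $Cn\bar\varepsilon(1+\kappa+n\bar\varepsilon)$. This proves (4.4) when $n\bar\varepsilon\le1$. Otherwise (4.4) follows from $d_{TV}\le1$. ∎

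*Remark* 4.1. The order $\bar\varepsilon/\sigma^2$ is attained in every dimension, with $\kappa\le1$. Let $\rho_1$ be the density of the first coordinate $X_1$, and let $\mu=\rho_1(a)$ be its maximum. Chebyshev's inequality gives $\mu\ge3/(16\sigma)$. Since $\rho_1$ has integral $1$, there is a $b\in(0,1/\mu]$ with $\rho_1(a+b)+\rho_1(a-b)\le\mu$. For $\beta>0$ take

$$f(u)=\beta\max\{|u_1-a|,b\},\qquad\check f(u)=\beta|u_1-a|,\qquad\bar\varepsilon=\beta b.$$

Almost surely, $R(X)$ is the indicator of $|X_1-a|<\beta$, and $S(A(X))$ is the indicator of $b<|X_1-a|<b+\beta$. Their distance is at least $\beta\mu-o(\beta)$, which exceeds $\bar\varepsilon/(30\sigma^2)$ for small $\beta$.

## 5. The law at a solution.

Let $\bar x$ minimize $f$. If (2.2) holds on $\Omega(\bar x,r)$ with $\delta\le1/8$, then (2.5) gives $\varepsilon\le4\delta r^2$ there. Theorem 4.2 then bounds the error by $C(1+\kappa)n\delta$, which can be of order $n^2\delta$. We now obtain a bound in which $n$ does not appear.

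We make the following assumptions through Corollary 5.4.

(A1) $G$ is Fréchet differentiable at the minimizer $\bar x$.

(A2) $0<\delta\le1/8$, $r_j\downarrow0$, and the $j$th bundle satisfies (2.2) at every point of $\Omega(\bar x,r_j)$.

Assumption (A1) is one of the hypotheses for superlinear convergence in [20]. If $\bar x$ is the only minimizer, as it is there, then Lemma 2.3 produces bundles satisfying (A2). The probabilities below are then the limiting frequencies observed by the subalgorithm.

Let $X_j$ be a random center on $\Omega(\bar x,r_j)$. In this section we write

$$A=\nabla G(\bar x),\qquad D=A-A^2,\qquad v=\operatorname{tr}D,$$

so that $v$ is the variance of $S(A)$. For the proofs we subtract $f(\bar x)$ and rescale the $j$th problem to the shell $\Omega(0,1)$. Let $F_j$, $\check F_j$, $\tilde G_j$, and $\varepsilon_j$ refer to the rescaled problem. By (A1),

$$F_j(x)\to\tfrac12x^TAx\quad\text{and}\quad\nabla F_j(x)\to Ax\quad\text{uniformly on bounded sets}. \tag{5.1}$$

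Put

$$e_j(x)=\tilde G_j(x)-Ax,\qquad\omega(\theta)=4\delta\|A\theta\|^2,$$

and fix any number $\eta>(\delta\operatorname{tr}A^2)^{1/2}$. Then

$$\int\omega\,d\theta\le\frac{4\eta^2}{n},\qquad\int\theta^TD\theta\,d\theta=\frac vn. \tag{5.2}$$

Terms $o(1)$ refer to $j\to\infty$ with $n$ and $f$ fixed. The first lemma is where both $\check F$ and $\hat F$ are needed.

LEMMA 5.1. *Uniformly for $s\theta\in\Omega(0,1)$ and for $w$ in any bounded set,*

$$|e_j(s\theta)^Tw|\le\omega(\theta)+\tfrac12w^TDw+o(1). \tag{5.3}$$

*Proof.* Let $x=s\theta$. Use the left inequality of (2.3) at $z_1$ and the right one at $z_2$. This gives

$$F_j(x+z_2)-F_j(x+z_1)\le\varepsilon_j(x)+\tilde G_j(x)^T(z_2-z_1)+\tfrac12\|z_2\|^2.$$

For bounded $z_1$ and $z_2$, (5.1) turns this into

$$e_j(x)^T(z_1-z_2)\le\varepsilon_j(x)+\tfrac12z_1^TAz_1+\tfrac12z_2^T(I-A)z_2+o(1).$$

Take $z_1=(I-A)w$ and $z_2=-Aw$. Then $z_1-z_2=w$, and the two quadratic terms add up to $\frac12w^TDw$. By (2.5) and (5.1), $\varepsilon_j(x)\le\omega(\theta)+o(1)$. The same argument applies to $-w$. ∎

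The projector $P_j$ depends on the center and could be correlated with the radial direction. The second lemma limits this correlation.

LEMMA 5.2.

$$\int\|(P_j-A)\theta\|^2\,d\nu\le\frac{2v+8\eta^2}{n}+o(1). \tag{5.4}$$

*Proof.* Almost everywhere, $P_j^2=P_j$ and $\partial_se_j(s\theta)=(P_j-A)\theta$. Therefore

$$\|(P_j-A)\theta\|^2=\theta^TD\theta+\theta^T(I-2A)\,\partial_se_j(s\theta).$$

Integrate over $1/2\le s\le1$, and apply (5.3) at both endpoints with $w=(I-2A)\theta$. Since $I-2A$ commutes with $D$ and has norm at most $1$, we have $w^TDw\le\theta^TD\theta$. The integral over $s$ is thus at most $\frac32\theta^TD\theta+2\omega(\theta)+o(1)$. Now use (5.2). ∎

We can now prove the main result.

THEOREM 5.3. *Suppose that* (A1) *and* (A2) *hold. Then*

$$\limsup_{j\to\infty}\ d_{TV}\big(R_j(X_j),S(A)\big)\le C\sqrt{\delta\operatorname{tr}A^2}, \tag{5.5}$$

$$\limsup_{j\to\infty}\ \|EP_j(X_j)-A\|\le C\sqrt{\delta\operatorname{tr}A^2}, \tag{5.6}$$

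*where $C$ depends only on the radial profile $\chi$. Moreover, if $Aw=w$ or $Aw=0$, then*

$$E\|P_j(X_j)w-Aw\|^2\to0. \tag{5.7}$$

*Proof.* It suffices to prove (5.5) and (5.6) with $C\eta$ on the right. For (5.5) we may assume that $\eta\le1$.

Take $\psi$ and $\Psi$ as in Lemma 4.1, and put $A_t=(1-t)A+tP_j$. Apply the first equality in (3.1) to the functions $\frac12x^TAx$ and $\check F_j$. By (4.3),

$$|E\psi(R_j(X_j))-E\psi(S(A))|\le Cn\int_0^1\!\!\int|e_j^TW(A_t)\theta|\,d\nu\,dt. \tag{5.8}$$

Because $P_j$ is a projector, expansion gives

$$D_t:=A_t-A_t^2=(1-t)\big[D+t(P_j-A)^2\big]. \tag{5.9}$$

In particular $1+\operatorname{tr}D_t\ge(1-t)(1+v)$. So for $t<1$, (4.2) gives

$$\|W(A_t)\|\le c_t:=\sqrt{\frac{2}{(1-t)(1+v)}}.$$

Let $y=W(A_t)\theta/c_t$, so that $\|y\|\le1$. The matrix $W(A_t)$ commutes with $D_t\succeq0$. Using (5.9) twice, we get

$$y^TDy\le\frac{y^TD_ty}{1-t}\le\frac{\theta^TD_t\theta}{1-t}\le\theta^TD\theta+\|(P_j-A)\theta\|^2.$$

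Fix $\beta>0$ and apply (5.3) with $w=\beta y$. Together with (5.2) and (5.4), this yields, uniformly in $t$ and $\psi$,

$$n\int|e_j^Ty|\,d\nu\le C\Big[\frac{\eta^2}{\beta}+\beta(v+\eta^2)\Big]+o(1).$$

Since $\int_0^1c_t\,dt=2\sqrt{2/(1+v)}$ and $\eta\le1$, the right side of (5.8) is at most

$$\frac{C}{\sqrt{1+v}}\Big[\frac{\eta^2}{\beta}+\beta(1+v)\Big]+o(1).$$

The choice $\beta=\eta/\sqrt{1+v}$ proves (5.5).

Now let $w$ be a unit vector, and drop the restriction on $\eta$. Integration by parts and (4.3) give

$$|w^T(EP_j(X_j)-A)w|\le Cn\int|e_j^Tw|\,|\theta^Tw|\,d\nu.$$

Apply (5.3) to the vector $\beta(\theta^Tw)w$, and use $\int(\theta^Tw)^2d\theta=1/n$. Uniformly in $w$, we obtain

$$|w^T(EP_j(X_j)-A)w|\le C\Big[\frac{\eta^2}{\beta}+\beta\,w^TDw\Big]+o(1). \tag{5.10}$$

Taking $\beta=\eta$ proves (5.6). If $Aw=w$ or $Aw=0$, then $Dw=0$, and the left side of (5.10) equals $E\|P_j(X_j)w-Aw\|^2$. Letting $j\to\infty$ and then $\beta\to\infty$ proves (5.7). ∎

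The theorem has a consequence for space decomposition. Let $\bar{\mathcal V}=\operatorname{span}\partial f(\bar x)$ and $\bar{\mathcal U}=\bar{\mathcal V}^\perp$, as in [14]. In [19], a span of differences of active subgradients serves as the estimate of $\bar{\mathcal V}$.

COROLLARY 5.4. *Suppose that* (A1) *and* (A2) *hold. Then $P_j(X_j)w\to w$ in mean square for every $w\in\bar{\mathcal V}$, and*

$$\limsup_{j\to\infty}\Big|\Pr\big(R_j(X_j)=\dim\bar{\mathcal V}\big)-\det\big((I-A)|_{\bar{\mathcal U}}\big)\Big|\le C\sqrt{\delta\operatorname{tr}A^2}.$$

*Proof.* Let $g\in\partial f(\bar x)$ and $0\le t\le1$. Then $tg\in\partial f(\bar x)$, so $G(\bar x+tg)=tg$. Hence $Ag=g$, and (5.7) gives the first claim. Also, $A$ leaves $\bar{\mathcal U}$ invariant, and $S(A)$ has the law of $\dim\bar{\mathcal V}+S(A|_{\bar{\mathcal U}})$. The second claim now follows from (5.5). ∎

If $A$ is positive definite and $\bar{\mathcal U}\ne\{0\}$, the determinant is less than $1$. For small $\delta$ the active subspace is then too large with a probability that does not vanish as $\delta\to0$. This does not conflict with [6, 19], where the bundle is built for the current center.

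Finally, we show that (5.5) cannot be improved except in the constant.

THEOREM 5.5. *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1]$ and every sufficiently large even $n$, there is a positive definite quadratic form $f$ such that $\delta:=\eta^2/\operatorname{tr}A^2\le1/8$ and such that, for every sufficiently small $r$, some bundle of tangent cuts satisfies* (2.2) *on $\Omega(0,r)$ and has*

$$d_{TV}\big(R(X),S(A)\big)\ge c\,\eta=c\sqrt{\delta\operatorname{tr}A^2}$$

*for a random center $X$ on that shell.*

*Proof.* Let $n=2m$, and split vectors into two blocks of length $m$, writing $u=(u',u'')$. Put

$$y=y(u)=(m^{-1/2}u',\,m^{1/2}u''),\qquad f(u)=\tfrac12\|y\|^2.$$

The eigenvalues of $A$ are $1/(m+1)$ and $m/(m+1)$, each with multiplicity $m$. Thus $m/2\le\operatorname{tr}A^2\le m$, so $\eta^2/m\le\delta\le1/8$ for large $m$. Also,

$$(-1)^mE(-1)^{S(A)}=\Big(1-\frac2{m+1}\Big)^{2m}\to e^{-4}\qquad(m\to\infty). \tag{5.11}$$

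Let $\alpha=\alpha_0\eta$, where $\alpha_0\le1/20$ is a sufficiently small absolute constant. For $y\ne0$ define $\varphi(y)\in[0,\pi/2]$ by $(\|y'\|,\|y''\|)=\|y\|(\cos\varphi,\sin\varphi)$. Let $\Sigma$ be the closed cone obtained from $\Re^n$ by deleting the points with

$$\pi/4-\alpha<\varphi<\pi/4+5\alpha.$$

The supremum of the cuts tangent at the points with $y\in\Sigma$ is

$$f_\Sigma(u)=\sup_{z\in\Sigma}\Big(z^Ty-\tfrac12\|z\|^2\Big)=f(u)-\tfrac12\operatorname{dist}(y,\Sigma)^2.$$

We first study this infinite family and then pass to a finite part of it.

*Step* 1 (the test). Define $a$, $\tilde G$, and $\varepsilon$ with $f_\Sigma$ in place of $\check f$. Let $x\ne0$ and $y=y(a(x))$. Since $\tilde G(x)\in\partial f_\Sigma(a(x))$, we have $\tilde G(x)=(m^{-1/2}z',m^{1/2}z'')$, where $z$ is a convex combination of points of $\Sigma$ nearest to $y$. Therefore

$$\|z-y\|\le\operatorname{dist}(y,\Sigma)\le3\alpha\|y\|.$$

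In particular $\tilde G(x)\ne0$, since otherwise $y=0$ and $x=0$. If $y\in\Sigma$, then $\varepsilon(x)=0$. If $y\notin\Sigma$, then

$$\|z''\|\ge\big(\sin(\pi/4-\alpha)-3\alpha\big)\|y\|\ge\tfrac12\|y\|,$$

so $\|\tilde G(x)\|^2\ge m\|y\|^2/4$, while $\varepsilon(x)\le\frac92\alpha^2\|y\|^2$. In both cases

$$\varepsilon(x)\le\frac{18\alpha^2}{m}\|\tilde G(x)\|^2<\delta\|\tilde G(x)\|^2. \tag{5.12}$$

*Step* 2 (the Hessian). Put $\varphi_0=\pi/4-\alpha$, $q=\cot\varphi_0$, and $b=(m^{-1/2}\cos\varphi_0,\,m^{1/2}\sin\varphi_0)$. On the open set

$$\varphi_0<\varphi(y(u))<\pi/4+2\alpha \tag{5.13}$$

the nearest point of $\Sigma$ has angle $\varphi_0$, and so $f_\Sigma(u)=\frac12(b_1\|u'\|+b_2\|u''\|)^2$. For $x$ with nonzero blocks, put

$$\xi=(\|x'\|,\|x''\|),\qquad\lambda_i=\frac{b_i\,b^T\xi}{\xi_i(1+\|b\|^2)},\qquad u=\big((1-\lambda_1)x',(1-\lambda_2)x''\big).$$

Suppose that $\lambda_1,\lambda_2<1$ and that $u$ satisfies (5.13). Then $\nabla f_\Sigma(u)=x-u$, so $u=a(x)$. These conditions are open in $x$. Near $x$ the regularization of $f_\Sigma$ therefore equals $\frac12(b^T\xi)^2/(1+\|b\|^2)$. Its Hessian $A_\Sigma(x)$ has the eigenvalues $\lambda_1$ and $\lambda_2$, each $m-1$ times, together with $0$ and $\|b\|^2/(1+\|b\|^2)$.

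Let $x=X$ be a random center on $\Omega(0,1)$, and let $m\to\infty$ with $\alpha$ fixed. Then $\xi_1/\xi_2\to1$ in probability, and substitution gives, in probability,

$$m\lambda_1\to q,\qquad m(1-\lambda_2)\to1+q^2-q,\qquad\tan\varphi(y(u))\to1+q^2-q.$$

Since $q=1+2\alpha+O(\alpha^2)$, the limiting angle is $\pi/4+\alpha+O(\alpha^2)$. For small $\alpha_0$ the conditions above thus hold with probability tending to $1$. As $|\det(I-2A_\Sigma)|\le1$, it follows that

$$(-1)^mE\det\big(I-2A_\Sigma(X)\big)\to e^{-2q}\,e^{-2(1+q^2-q)}=e^{-4}\big(1-8\alpha+O(\alpha^2)\big).$$

Comparing with (5.11), we find that for small $\alpha_0$ and all sufficiently large $m$,

$$\big|E\det(I-2A_\Sigma(X))-E(-1)^{S(A)}\big|>4e^{-4}\alpha. \tag{5.14}$$

*Step* 3 (a finite bundle). Fix such an $m$, and take increasing finite subsets of $\Sigma$ with dense union. The corresponding models $\check f_k$ increase to $f_\Sigma$, locally uniformly. Their proximal points $a_k(x)$ are bounded uniformly for $x\in\Omega(0,1)$, as in Lemma 2.3. Hence the gaps $f_\Sigma(a_k)-\check f_k(a_k)$ tend to zero uniformly on the shell. By (2.4), applied to $f_\Sigma$, we have $a_k\to a$ uniformly there. By compactness, the strict inequality $\varepsilon<\delta\|\tilde G\|^2$ in (5.12) then holds on the shell for the $k$th bundle when $k$ is large.

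Theorem 3.2, applied to $f_\Sigma$, gives $E(-1)^{R_k(X)}\to E\det(I-2A_\Sigma(X))$. So (5.14) implies, for large $k$,

$$d_{TV}(R_k(X),S(A))\ge2e^{-4}\alpha_0\eta.$$

Finally, multiply the points of tangency by $r$. By homogeneity, the inequality $\varepsilon\le\delta\|\tilde G\|^2$ holds on $\Omega(0,r)$, and the law of $R$ is unchanged. For small $r$ we also have $\|\tilde G\|^2\le N$ on that shell, so (2.2) holds. ∎

*Remark* 5.1. In this example (2.5) allows us to take $\bar\varepsilon=4\delta r^2$, so that $\bar\varepsilon/\sigma^2\le16\eta^2$, while the distance is at least $c\eta$. Hence the factor $1+\kappa$ in Theorem 4.2 cannot be replaced by a constant.

## 6. Conclusions.

The subproblem of [20] carries second-order information about $F_M$ in the statistics of its active cuts. For an accurate bundle and a random center, the mean of the active projector approximates the mean scaled Hessian, and its rank approximately follows the Bernoulli law determined by the eigenvalues. At a minimizer where the Hessian exists, and for the shell distributions used here, the worst-case limiting error under test (2.2) has exact order $(\delta\operatorname{tr}A^2)^{1/2}$ as long as this quantity is at most $1$.

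These results concern bundles that are accurate on a region. Such bundles may be very large, and we do not claim that averaging projectors is cheaper than a quasi-Newton update. Nor do the results describe the outer iterates of [20], which need not be equidistributed on any shell.

Two questions remain open. The first is whether the distance in Theorem 4.2 is at most $C\sqrt{\bar\varepsilon}/\sigma$ for every convex function, with no factor involving $\kappa$. Theorem 5.5 shows that no higher power of $\bar\varepsilon/\sigma^2$ is possible in such a bound. The second is which distributions of subspaces, among those with the mean minors prescribed by (3.2), actually arise from bundles.

## REFERENCES

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: Phase transitions in convex programs with random data*, Inf. Inference, 3 (2014), pp. 224–294.

[2] J. M. Ball, J. C. Currie, and P. J. Olver, *Null Lagrangians, weak continuity, and variational problems of arbitrary order*, J. Funct. Anal., 41 (1981), pp. 135–174.

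[3] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, *Boundary measures for geometric inference*, Found. Comput. Math., 10 (2010), pp. 221–240.

[4] N. H. Christ, R. Friedberg, and T. D. Lee, *Weights of links and plaquettes in a random lattice*, Nuclear Phys. B, 210 (1982), pp. 337–346.

[5] A. Colesanti and D. Hug, *Hessian measures of semi-convex functions and applications to support measures of convex bodies*, Manuscripta Math., 101 (2000), pp. 209–238.

[6] A. Daniilidis, C. Sagastizábal, and M. Solodov, *Identifying structure of nonsmooth convex functions by the bundle technique*, SIAM J. Optim., 20 (2009), pp. 820–840.

[7] O. Devolder, F. Glineur, and Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Programming, 146 (2014), pp. 37–75.

[8] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, Providence, RI, 2010.

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

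[10] L. Goldstein, I. Nourdin, and G. Peccati, *Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula*, Ann. Appl. Probab., 27 (2017), pp. 1–47.

[11] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Determinantal processes and independence*, Probab. Surv., 3 (2006), pp. 206–229.

[12] D. Hug and R. Schneider, *Hölder continuity for support measures of convex bodies*, Arch. Math., 104 (2015), pp. 83–92.

[13] A. Kassel and T. Lévy, *Determinantal probability measures on Grassmannians*, arXiv:1910.06312, 2019.

[14] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[15] C. Lemaréchal and C. Sagastizábal, *Practical aspects of the Moreau–Yosida regularization: Theoretical preliminaries*, SIAM J. Optim., 7 (1997), pp. 367–385.

[16] Z. Lin and Z. Zhang, *Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480, 2026.

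[17] M. Meyer and M. Woodroofe, *On the degrees of freedom in shape-restricted regression*, Ann. Statist., 28 (2000), pp. 1083–1104.

[18] R. Mifflin, *A quasi-second-order proximal bundle algorithm*, Math. Programming, 73 (1996), pp. 51–72.

[19] R. Mifflin and C. Sagastizábal, *A $\mathcal{VU}$-algorithm for convex minimization*, Math. Programming, 104 (2005), pp. 583–608.

[20] R. Mifflin, D. Sun, and L. Qi, *Quasi-Newton bundle-type methods for nondifferentiable convex optimization*, SIAM J. Optim., 8 (1998), pp. 583–603.

[21] N. S. Trudinger and X.-J. Wang, *Hessian measures* I, Topol. Methods Nonlinear Anal., 10 (1997), pp. 225–239.

[22] H. Weyl, *The Classical Groups*, Princeton University Press, Princeton, NJ, 1939.
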